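\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Condensation and Recurrence in Linear-Quadratic Games with Common Noise on Large Walk-Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{4.7in}
{\bf Abstract.}
We study the exact linear feedback Nash equilibria of large scalar linear-quadratic games with common noise on walk-regular networks, a class containing all vertex-transitive graphs. The horizon is arbitrary, and neither monotonicity nor solvability of the mean field Riccati equations is assumed. Every subsequential limit is shown to solve an obstacle problem on the spectrum of the network. For dense networks converging to a graphon of any rank, and a positive running state weight, this problem has a unique solution. It follows the graphon mean field equations between locally finitely many jumps, each given by a nonnegative least squares problem. After the first jump, and away from the jump times, one agent has an influence of order one on the whole population. For stochastic interaction matrices, the equilibrium costs under common noise stay bounded for all coefficients and all horizons if and only if the limiting random walk is recurrent. On tori this holds exactly in dimensions one and two. An example in network security exhibits two successive jumps.
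\end{minipage}
\end{center}

\section{Introduction}

Mean field games \cite{HMC,LL} approximate a large game by one in which no single agent can affect the population. Graphon mean field games (GMFGs) \cite{CH} extend this idea to networks. In the linear-quadratic (LQ) case they can be solved one eigenvalue of the graphon at a time \cite{GCH}; see also \cite{ACL}.

Xu, Gou, Huang and Gao \cite{XGHG} added a common noise to this model. For a graphon of finite rank, they solve the limit game and derive $\epsilon$-Nash strategies. They assume either a monotonicity condition, or that a Riccati equation attached to each eigenvalue is solvable on the whole horizon. Recent work on LQ mean field games with common noise in Hilbert spaces also uses sign conditions for uniqueness on long horizons \cite{LF}. Some restriction is needed, since with strong complementarities the Riccati equations escape in a finite time $T^*$. For homogeneous populations, Huang and Zhou \cite{HZ} proved that the finite population Riccati systems have uniformly bounded solutions precisely when no escape occurs.

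This leaves two questions. What do large populations do on an arbitrary horizon, where the GMFG equations may have broken down many times? And on which networks can such a breakdown occur at all?

The closest earlier work on the second question concerns sparse graphs. Lacker and Soret \cite{LS} solved a flocking game with terminal cost on transitive graphs in terms of the spectral measure, and found its dense and sparse limits. In our notation their game is the case $A=D=Q=\Sigma_0=0$, $H=1$, where no breakdown occurs. Hu, Long and Zhou \cite{HLZ} obtained semi-explicit equilibria on transitive graphs with running costs. Cirant and Redaelli \cite{CR} proved bounds independent of the population size, and decay of the influence of distant players, for shift-invariant games on short horizons. Their long-horizon results use directionality or monotonicity conditions; see also \cite{CR2} on the influence of distant players.

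We answer both questions for the scalar model of \cite{XGHG} on walk-regular networks, the first for dense networks and the second for stochastic interaction matrices. Throughout, ``the equilibrium'' is the linear feedback equilibrium given by the coupled Riccati equations. There are three main results.

First, on every horizon, every sequence of walk-regular networks has a subsequence along which the equilibria converge to a solution of an obstacle problem (Theorem \ref{thm:limit}). The unknown measure in this problem can charge the set where the obstacle is touched. We call that part a condensate.

Second, for dense networks converging in cut norm and a running weight $Q>0$, we solve the obstacle problem for all time (Theorem \ref{thm:dense}). The graphon may have infinite rank and multiple eigenvalues. The solution obeys the GMFG equations except at locally finitely many jumps, the first at $T^*$. The condensate can move between eigenvalues but never disappears. As a result, individual agents are not negligible on any horizon longer than $T^*$, and idiosyncratic noise alone makes the average cost diverge (Theorem \ref{thm:cost}).

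Third, when the interaction matrices are stochastic, the equilibrium costs under common noise are bounded for all coefficients and horizons if and only if the limiting random walk is recurrent (Theorem \ref{thm:rec}). In the recurrent case the feedback gains also decay exponentially with graph distance, on every horizon and without monotonicity.

Several ideas are borrowed. The reduction to the spectral measure follows \cite{LS,HLZ}. Condensation is analogous to the transition in the spherical model \cite{BK}. The test vector in Lemma \ref{lem:MW} adapts the argument of Mermin and Wagner \cite{MW}, whose link with recurrence on graphs is developed in \cite{Cassi,MerklW}.

Section 2 describes the networks. Section 3 solves the finite game and derives the obstacle problem. Sections 4 and 5 contain the graphon limit and the recurrence criterion. Section 6 gives an example, and Section 7 lists what remains open.

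\medskip\noindent
\emph{Notation}: The vectors $e_1,\ldots,e_K$ are the standard basis of $\mathbb R^K$, $\one=\sum_ie_i$, and $\|\cdot\|$ is the Euclidean operator norm. For a kernel $G$ and signed measures $\mu,\mu'$, we put $G(\mu,\mu')=\iint G\,d\mu\,d\mu'$ and identify a point with its Dirac mass. Measures on a finite set are identified with vectors. The variable $\tau=T-t$ is the remaining time, and primes on functions of time denote derivatives in $\tau$.

\section{Preliminaries}

A network of $K$ agents is a symmetric $K\times K$ matrix $\bM$ with $\|\bM\|\le1$. Let $S$ be its spectrum. For $\lambda\in S$, let $\Pi_\lambda$ be the eigenprojection and $d(\lambda)$ the multiplicity. The spectral measure is $\rho=K^{-1}\sum_\lambda d(\lambda)\delta_\lambda$. For a sequence $\bM_n$ we write $S_n,\rho_n,d_n$, and usually write $K$ for $K_n$.

\begin{assumption}\label{as:walk}
Each network is walk-regular \cite{GM}: every power of $\bM$ has constant diagonal. Equivalently, $e_i^T\Pi_\lambda e_i=\rho(\{\lambda\})$ for all $i$ and $\lambda$.
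\end{assumption}

This holds for weighted vertex-transitive graphs and for distance-regular graphs. In \cite{XGHG}, the agents form clusters at the $N$ nodes of a graph with adjacency matrix $M_N$. With clusters of equal size, $\bM$ is $K^{-1}$ times the Kronecker product of $M_N$ with a matrix of ones, and it is walk-regular whenever $M_N$ is. This includes the homogeneous mean field model and the sinusoidal networks of \cite[Example 4.2]{XGHG}.

A graphon is a symmetric measurable map $M:[0,1]^2\to[-1,1]$, viewed as a compact integral operator on $L^2[0,1]$. Its cut norm is the supremum of $|\int_{I\times I'}M|$ over Borel sets $I,I'$. The next assumption is used only in Sections 4 and 6.

\begin{assumption}\label{as:dense}
We have $K_n\to\infty$ and $|K_n(\bM_n)_{ij}|\le1$. The step graphons with values $K_n(\bM_n)_{ij}$ on the uniform partition converge in cut norm to a graphon $M$.
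\end{assumption}

For uniformly bounded kernels, convergence in cut norm implies convergence in operator norm \cite[Appendix E]{Janson}. Also $\int\lambda^2d\rho_n\le1/K$. Hence, under Assumption \ref{as:dense}, $\rho_n\to\delta_0$ weakly and $S_n$ converges in Hausdorff distance to the spectrum $S$ of $M$. This set contains $0$, which is its only possible accumulation point. For a small neighbourhood of any $\lambda\in S\setminus\{0\}$, the spectral projections of the step graphons converge in norm. In particular their rank is eventually the multiplicity $d(\lambda)$.

\section{LQ network games with common noise}

\subsection{Finite population problems}

Let $W^0,w^1,\ldots,w^K$ be independent Brownian motions and let $x_0\in\mathbb R^K$. With $z_t=\bM x_t$, agent $i$ has dynamics and cost
\begin{gather}
dx^i_t=(Ax^i_t+u^i_t+Dz^i_t)dt+\Sigma\,dw^i_t+\Sigma_0\,dW^0_t,\label{state}\\
J_i=E\Big\{\int_0^T\big[Q(x^i_t-Hz^i_t)^2+(u^i_t)^2\big]dt+Q_T(x^i_T-Hz^i_T)^2\Big\}.\label{cost}
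\end{gather}
Here $A,D,H,\Sigma,\Sigma_0\in\mathbb R$ and $Q,Q_T\ge0$ are constants. The model of \cite{XGHG} has three further constants $B,R,\eta$. If $B\neq0$, rescaling gives $B=R=1$. The offset $\eta$ does not enter the Riccati equations, and we take $\eta=0$.

\begin{problem}\label{pb:nash}
Find a Nash equilibrium of \eqref{state}--\eqref{cost} among feedbacks $u^i_t=\phi^i(t,x_t)$, where $\phi^i$ is Borel, uniformly Lipschitz in $x$, and $\phi^i(\cdot,0)$ is bounded.
\end{problem}

Put $a(\lambda)=A+D\lambda$, $\ell(\lambda)=1-H\lambda$ and $L_i=\ell(\bM)e_ie_i^T\ell(\bM)$. The coupled Riccati equations \cite{BO,HZ} are
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&P_i'=P_i\mathbf C+\mathbf C^TP_i+P_ie_ie_i^TP_i+QL_i,\qquad P_i(0)=Q_TL_i,\\
&\mathbf C=a(\bM)-\textstyle\sum_je_je_j^TP_j .
\end{aligned}\right.
\end{equation}
They have at most one solution. Suppose it exists on $[0,T]$ and every $j\ne i$ plays $u^j_t=-e_j^TP_j(T-t)x_t$. It\^o's formula for $x_t^TP_i(T-t)x_t$ gives
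\begin{equation}\label{value}
\begin{split}
J_i={}&x_0^TP_i(T)x_0+\int_0^T\big(\Sigma^2\operatorname{tr}P_i+\Sigma_0^2\one^TP_i\one\big)d\tau\\
&+E\int_0^T\big|u^i_t+e_i^TP_i(T-t)x_t\big|^2dt .
\end{split}
\end{equation}
So these feedbacks solve Problem \ref{pb:nash}. This is the equilibrium that we study.

The matrices $P_i$ need not stay bounded as $K\to\infty$. We therefore parametrize trajectories by their terminal state. This leads to the following equations for $\lambda,\lambda'\in[-1,1]$, where $m_\tau$ is a measure on $S$:
\begin{align}
X_\tau(\lambda)&=1+\int_0^\tau\big[U_s(\lambda)-a(\lambda)X_s(\lambda)\big]ds,\label{eqX}\\
U_\tau(\lambda)&=G_\tau(\lambda,m_\tau),\label{eqU}\\
G_\tau(\lambda,\lambda')&=\ell(\lambda)\ell(\lambda')\Big[Q_T+Q\int_0^\tau X_s(\lambda)X_s(\lambda')ds\Big]+\int_0^\tau U_s(\lambda)U_s(\lambda')ds.\label{eqG}
\end{align}
The kernel $G_\tau$ is positive semidefinite and nondecreasing in $\tau$ as a quadratic form. We write
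$$
k_\tau=U_\tau/X_\tau,\qquad \kappa_\tau=G_\tau(m_\tau,m_\tau)\ge0 .
$$
The equations do not involve $T$, so we consider them on $[0,\infty)$. The letter $C$ denotes constants that are valid for $\tau\le T$ and depend only on $A,D,H,Q,Q_T,T$. They never depend on the network.

\begin{proposition}\label{prop:finite}
Under Assumption \ref{as:walk}, the system \eqref{eqX}--\eqref{eqG} with $m_\tau=\rho/X_\tau$ has a unique solution on $[0,\infty)$ with $X_\tau>0$ on $S$. The solution of \eqref{riccati} is
\begin{equation}\label{P}
P_i(\tau)=\sum_{\lambda,\lambda'\in S}\frac{G_\tau(\lambda,\lambda')}{X_\tau(\lambda)X_\tau(\lambda')}\,\Pi_\lambda e_ie_i^T\Pi_{\lambda'},
\end{equation}
and the equilibrium is $u_t=-k_{T-t}(\bM)x_t$. Moreover, for $\tau\le T$:
\begin{enumerate}[(i)]
\item $\kappa_\tau'\le C$ and $\kappa_\tau\le C$;
\item $m_\tau(S)\le C$;
\item $X_\tau$ and $U_\tau$ extend to entire functions of $\lambda$, bounded by $C$ on $\{|\lambda|\le2\}$.
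\end{enumerate}
\end{proposition}

\begin{proof}
Restricted to $S$, the system is a finite system of ODEs for $(X,G)$, locally Lipschitz on $\{X>0\}$. We work on its maximal interval. Let $p(\lambda,\lambda')$ be the fraction in \eqref{P}. Then $k(\lambda)=p(\lambda,\rho)$, $X'=(k-a)X$, and
\begin{equation}\label{p}
p'(\lambda,\lambda')=\big[(a-k)(\lambda)+(a-k)(\lambda')\big]p(\lambda,\lambda')+k(\lambda)k(\lambda')+Q\ell(\lambda)\ell(\lambda').
\end{equation}
Define $P_i$ by \eqref{P}. Assumption \ref{as:walk} gives $e_i^TP_i=e_i^Tk(\bM)$, so $\mathbf C=(a-k)(\bM)$. Thus \eqref{p} implies \eqref{riccati}.

We have $\kappa=p(\rho,\rho)=\int k\,d\rho$. Integrate \eqref{p} against $\rho\otimes\rho$ and use $\kappa^2\le\int k^2d\rho$:
$$
\kappa'=2\int(a-k)k\,d\rho+\kappa^2+Q\Big(\int\ell\,d\rho\Big)^2\le\int a^2d\rho+Q(1+|H|)^2 .
$$
Since $\kappa_0\le Q_T(1+|H|)^2$, this proves (i).

For $s\le\tau$, put $b(\tau,s)=\int U_s\,dm_\tau$ and $c(\tau,s)=\int\ell X_s\,dm_\tau$. By \eqref{eqG},
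\begin{equation}\label{kappa}
\kappa_\tau=Q_Tc(\tau,0)^2+Q\int_0^\tau c(\tau,s)^2ds+\int_0^\tau b(\tau,s)^2ds .
\end{equation}
Fix $\tau$, and let $y(s)=\int X_s\,dm_\tau$ and $\bar a=|A|+|D|$. Then $y(0)=m_\tau(S)$ and $y(\tau)=1$. Because $X_s>0$ on $S$, we have $dy/ds\ge-\bar ay-|b(\tau,s)|$. Together with \eqref{kappa}, this gives $m_\tau(S)\le e^{\bar a\tau}(1+\sqrt{\tau\kappa_\tau})$, which is (ii).

Inserting \eqref{eqG} in \eqref{eqU} gives
\begin{equation}\label{volterra}
U_\tau(\lambda)=\ell(\lambda)\Big[Q_Tc(\tau,0)+Q\int_0^\tau c(\tau,s)X_s(\lambda)ds\Big]+\int_0^\tau b(\tau,s)U_s(\lambda)ds .
\end{equation}
With $b$ and $c$ known, \eqref{eqX} and \eqref{volterra} form a linear Volterra system. It has a unique solution for every $\lambda\in\mathbb C$, which is entire in $\lambda$ by Picard iteration. This extends $X,U$, and then $G$, beyond $S$. By \eqref{kappa} and the Cauchy--Schwarz inequality,
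$$
|U_\tau|^2\le\kappa_\tau\Big[|\ell|^2\Big(Q_T+Q\int_0^\tau|X_s|^2ds\Big)+\int_0^\tau|U_s|^2ds\Big].
$$
Combining this with \eqref{eqX} and Gronwall's inequality proves (iii).

Finally, (iii) bounds $X$ and $G$, while (ii) gives $X_\tau\ge1/(CK)$ on $S$. Hence the maximal interval is $[0,\infty)$.
\end{proof}

\begin{remark}\label{rem:influence}
The closed-loop transition matrix from time $t_1$ to time $t_2$ is $X_{T-t_2}(\bM)X_{T-t_1}(\bM)^{-1}$. So a unit shift of $x^i$ at remaining time $\tau$ shifts the terminal state by $X_\tau(\bM)^{-1}e_i$. The mean square of this shift over the population is
\begin{equation}\label{influence}
\mathcal I_\tau=\frac1K\big|X_\tau(\bM)^{-1}e_i\big|^2=\frac1K\int\frac{d\rho}{X_\tau^2}=\sum_{\lambda\in S}\frac{m_\tau(\{\lambda\})^2}{d(\lambda)} .
\end{equation}
Mean field theory presumes that $\mathcal I_\tau\to0$ as $K\to\infty$.
\end{remark}

\subsection{Limit problems}

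Let $S\subset[-1,1]$ be compact and let $\rho$ be a probability measure on $S$. Its support may be much smaller than $S$.

\begin{problem}\label{pb:obstacle}
Find $(X,U,G,m)$ satisfying \eqref{eqX} and \eqref{eqG} for all $\tau\ge0$, and satisfying \eqref{eqU} and
\begin{equation}\label{obstacle}
X_\tau\ge0\ \text{ on }S,\qquad m_\tau\ge0,\qquad\supp m_\tau\subset S,\qquad X_\tau m_\tau=\rho
\end{equation}
for a.e.\ $\tau$. We require $U$ and $m$ to be measurable. On bounded time intervals, $U$, its Lipschitz constant in $\lambda$, and $m_\tau(S)$ must be bounded.
\end{problem}

We identify solutions that agree for a.e.\ $\tau$. Let $Z_\tau=\{\lambda\in S:X_\tau(\lambda)=0\}$. Outside $Z_\tau$ we have $m_\tau=\rho/X_\tau$. The restriction of $m_\tau$ to $Z_\tau$ is the \emph{condensate}.

Suppose that $\tau>0$ is a Lebesgue point of $U_\cdot(\lambda)$ for every rational $\lambda$. By the Lipschitz bound, $X_\tau'=U_\tau-aX_\tau$ then holds for every $\lambda$. If $\lambda\in Z_\tau$, then $X_\cdot(\lambda)$ has a minimum at $\tau$. Therefore
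\begin{equation}\label{contact}
U_\tau=0\ \text{ on }Z_\tau,\qquad\text{for a.e. }\tau .
\end{equation}
This argument does not use \eqref{eqG}.

\begin{theorem}\label{thm:limit}
Let $\bM_n$ satisfy Assumption \ref{as:walk}. Suppose that $\rho_n\to\rho$ weakly and $S_n\to S$ in Hausdorff distance, which always holds along a subsequence. Let $(X^n,U^n,G^n,m^n)$ be given by Proposition \ref{prop:finite}. Then every subsequence has a further subsequence converging to a solution of Problem \ref{pb:obstacle}, in the following sense: $X^n\to X$ and $G^n\to G$ locally uniformly, $m^n_\tau\,d\tau\to m_\tau\,d\tau$ weakly on bounded time intervals, and $U^n_\tau\to U_\tau$ uniformly on $[-1,1]$ for a.e.\ $\tau$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:finite}(iii) and Cauchy's estimate, $U^n$ is equi-Lipschitz in $\lambda$, and $X^n,G^n$ are equi-Lipschitz in all variables, on bounded time intervals. Using also (ii), extract a subsequence along which $X^n$, $G^n$ and $m^n_\tau d\tau$ converge as stated, with $m_\tau(S)\le C$. By (i) and Helly's theorem, we may assume that $\kappa^n_\tau\to\bar\kappa_\tau$ for every $\tau$. Then $\bar\kappa_\tau-C\tau$ is nonincreasing on $[0,T]$.

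Define $U$ by \eqref{eqU}. The relations \eqref{eqX} and \eqref{obstacle} pass to the limit, so \eqref{contact} holds. The kernel $G_\tau$ is positive semidefinite. It remains to prove the a.e.\ convergence of $U^n$, since \eqref{eqG} then follows by dominated convergence.

From $(\log X^n)'=k^n-a$ on $S_n$ we get
$$
\int_0^T\kappa^n_\tau d\tau=\int\log X^n_T\,d\rho_n+T\int a\,d\rho_n .
$$
For $\delta>0$ we have $0\le\log(X+\delta)-\log X\le\delta/X$. By (ii), replacing $X^n_T$ by $X^n_T+\delta$ changes the right side by at most $C\delta$. Letting $n\to\infty$ gives
$$
\Big|\int_0^T\bar\kappa_\tau d\tau-\int\log(X_T+\delta)\,d\rho-T\int a\,d\rho\Big|\le C\delta .
$$
On the other hand, \eqref{eqX} and \eqref{obstacle} give
$$
\int\log\frac{X_T+\delta}{1+\delta}\,d\rho=\int_0^T\!\!\int\frac{X_\tau}{X_\tau+\delta}(U_\tau-aX_\tau)\,dm_\tau\,d\tau .
$$
By \eqref{contact}, the right side tends to $\int_0^TG_\tau(m_\tau,m_\tau)d\tau-T\int a\,d\rho$ as $\delta\to0$. Since $T$ is arbitrary,
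\begin{equation}\label{energy}
\bar\kappa_\tau=G_\tau(m_\tau,m_\tau)\qquad\text{for a.e. }\tau .
\end{equation}

Fix $\tau$ at which \eqref{obstacle}--\eqref{energy} hold, and let $\bar m$ be any weak limit point of $m^n_\tau$. Then $\bar m$ is carried by $S$, $X_\tau\bar m=\rho$, and $G_\tau(\bar m,\bar m)=\bar\kappa_\tau$. So $\bar m-m_\tau$ is carried by $Z_\tau$, and \eqref{contact} gives $G_\tau(\bar m-m_\tau,m_\tau)=0$. With \eqref{energy}, this yields
\begin{equation}\label{null}
G_\tau(\bar m-m_\tau,\bar m-m_\tau)=0 .
\end{equation}
By the Cauchy--Schwarz inequality, $G_\tau(\lambda,\bar m)=U_\tau(\lambda)$ for all $\lambda$. Hence $U^n_\tau\to U_\tau$ pointwise, and uniformly by equicontinuity.
\end{proof}

\section{The graphon limit on an arbitrary horizon}

In this section Assumptions \ref{as:walk} and \ref{as:dense} hold. Thus $\rho=\delta_0$ and $S$ is the spectrum of the graphon. Consider the linear system
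\begin{equation}\label{MF}
X'=-a(\lambda)X+U,\qquad U'=AU+Q\ell(\lambda)X .
\end{equation}
Let $(X^\circ,U^\circ)$ be its solution with initial value $(1,Q_T\ell(\lambda))$, and put
$$
T^*=\inf\{\tau>0:X^\circ_\tau(\lambda)=0\text{ for some }\lambda\in S\}\in(0,\infty].
$$
Where $X\ne0$, the ratio $k=U/X$ solves
$$
k'=(2A+D\lambda)k-k^2+Q(1-H\lambda).
$$
This is the Riccati equation of \cite[Assumption 3.3]{XGHG}: in their notation, $k=(f+\lambda_lK^l)/2$. So \eqref{MF} is the homogeneous part of the GMFG equations, and their assumption says that $T<T^*$.

Fix any solution of Problem \ref{pb:obstacle} and any $T$. Since $X_\tau(0)m_\tau(\{0\})=1$ a.e., $X_\tau(0)$ is bounded away from zero on $[0,T]$. As $X$ is Lipschitz in $\lambda$, the set $F=\bigcup_{\tau\le T}Z_\tau$ avoids a neighbourhood of $0$, and is therefore finite. By continuity, $Z_\tau\subset Z_\sigma$ for $\tau$ near $\sigma$. For a.e.\ $\tau$ we can write
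\begin{equation}\label{nu}
m_\tau=\frac{\delta_0+\nu_\tau}{X_\tau(0)},\qquad X_\tau(0)U_\tau(\lambda)=G_\tau(\lambda,\delta_0+\nu_\tau),
\end{equation}
where $\nu_\tau\ge0$ is bounded and carried by $Z_\tau$. Note that $\ell\neq0$ on $F$. Indeed, if $\ell(\lambda)=0$, then \eqref{volterra} gives $U(\lambda)=0$, so $X_\tau(\lambda)=e^{-a(\lambda)\tau}>0$.

\begin{lemma}\label{lem:const}
On an interval where $\nu_\tau$ is a.e.\ equal to a constant $\nu$, the pair $(X,U)$ solves \eqref{MF} for every $\lambda$, and $G_\tau(\lambda,\cdot)$ is constant for $\lambda\in\supp\nu$. The solution on this interval is determined by $\nu$ and the values of $X,G$ at its left endpoint.
\end{lemma}

\begin{proof}
On $\supp\nu$ we have $X=0$, hence $U=0$. So \eqref{eqG} gives the claim about $G$. Differentiating the second identity of \eqref{nu}, we then obtain
$$
\big(U(0)-AX(0)\big)U(\lambda)+X(0)U'(\lambda)=Q\ell(\lambda)X(\lambda)X(0)+U(\lambda)U(0).
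$$
This is the second equation of \eqref{MF}. For fixed $\nu$, the pair $(X,G)$ solves an ODE in $C([-1,1])\times C([-1,1]^2)$ that is locally Lipschitz on $\{X(0)>0\}$. This gives the last claim.
\end{proof}

As long as $Z_\tau$ is empty, $\nu_\tau=0$. Hence $X=X^\circ$ up to time $T^*$, and $T^*$ is the first time at which $Z_\tau\ne\emptyset$.

\begin{lemma}\label{lem:nondeg}
Let $Q>0$ and $T^*<\infty$. There is $c_0>0$ such that $G_\tau(\zeta,\zeta)\ge c_0|\zeta|^2$ for all $\tau\ge T^*$ and all signed measures $\zeta$ on $F$.
\end{lemma}

\begin{proof}
We have $G_\tau(\zeta,\zeta)\ge Q\int_0^{T^*}(\int\ell X^\circ_s\,d\zeta)^2ds$, and $\ell\ne0$ on $F$. So it suffices to show that the functions $s\mapsto X^\circ_s(\lambda)$, for distinct $\lambda$, are linearly independent on $[0,T^*]$. They solve $\chi_\lambda(\partial_s)X^\circ=0$, where
$$
\chi_\lambda(r)=r^2-A^2-Q+\lambda\pi(r),\qquad\pi(r)=D(r-A)+QH .
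$$
By \eqref{MF}, $X^\circ(0)$ stays positive. If $\pi\equiv0$, then $D=H=0$, so $X^\circ(\lambda)=X^\circ(0)$ and $T^*=\infty$. Hence $\pi\not\equiv0$.

If no two of the polynomials $\chi_\lambda$ share a root, independence is clear. Otherwise the shared root $r_0$ is a root of $\pi$ and of every $\chi_\lambda$. Then $D\ne0$, and the other root $r_\lambda=-r_0-D\lambda$ is injective in $\lambda$. We have
$$
(\partial_s-r_0)X^\circ_s(\lambda)=\gamma(\lambda)e^{r_\lambda s},\qquad\gamma=Q_T\ell-a-r_0 .
$$
The affine function $\gamma$ is not identically zero, since otherwise $X^\circ_s=e^{r_0s}$ and $T^*=\infty$. A relation $\sum\alpha_\lambda X^\circ(\lambda)=0$ forces $\alpha_\lambda\gamma(\lambda)=0$ for every $\lambda$. So at most one $\alpha_\lambda$ is nonzero, and evaluation at $s=0$ shows that it vanishes too.
\end{proof}

In the next two statements $Q>0$ and $T^*\le\sigma<T$. Constants in $O(\cdot)$ may depend on the solution.

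\begin{lemma}\label{lem:rigid}
Let $\bar\nu$ be a measure on $Z_\sigma$, and let $Y=\{\lambda\in Z_\sigma:G_\sigma(\lambda,\delta_0+\bar\nu)=0\}$. Let $I\subset[T^*,T]$ be an interval with $\sigma$ as either endpoint. If $\supp\bar\nu\subset Z_\tau\subset Y$ for a.e.\ $\tau\in I$, then $\nu_\tau=\bar\nu$ for a.e.\ $\tau\in I$.
\end{lemma}

\begin{proof}
Put $\psi_\tau=\sum_{\lambda\in Y}(|X_\tau(\lambda)|+|U_\tau(\lambda)|)$ and $\Psi_\tau=|\int_\sigma^\tau\psi_sds|$. For $\lambda\in Y$, equations \eqref{eqX} and \eqref{eqG} give
$$
X_\tau(\lambda)=O(\Psi_\tau),\qquad G_\tau(\lambda,\delta_0+\bar\nu)=O(\Psi_\tau).
$$
The measure $\zeta=\nu_\tau-\bar\nu$ is carried by $Z_\tau\subset Y$. By \eqref{contact},
$$
0=G_\tau(\zeta,\delta_0+\nu_\tau)=G_\tau(\zeta,\zeta)+G_\tau(\zeta,\delta_0+\bar\nu).
$$
Lemma \ref{lem:nondeg} gives $|\zeta|=O(\Psi_\tau)$. Then \eqref{nu} gives $U_\tau=O(\Psi_\tau)$ on $Y$, so $\psi_\tau=O(\Psi_\tau)$ a.e. By Gronwall's inequality $\Psi=0$, and hence $\zeta=0$.
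\end{proof}

By Lemma \ref{lem:nondeg}, the nonnegative least squares problem
\begin{equation}\label{NNLS}
\text{minimize }\ G_\sigma(\delta_0+\nu,\delta_0+\nu)\ \text{ over }\ \nu\ge0\ \text{ carried by }Z_\sigma
\end{equation}
has a unique solution.

\begin{proposition}\label{prop:forward}
Let $\bar\nu$ solve \eqref{NNLS}. Then $\nu_\tau=\bar\nu$ for a.e.\ $\tau$ in some interval $(\sigma,\sigma+\epsilon)$.
\end{proposition}

\begin{proof}
All vectors below are indexed by $Z_\sigma$. Let $\Gamma$ be the matrix of $G_\sigma$, and put
$$
\bar V=G_\sigma(\cdot,\delta_0+\bar\nu),\qquad V=G_\tau(\cdot,\delta_0+\nu_\tau),\qquad y=X_\sigma(0)X_\tau(\cdot),\qquad\zeta=\nu_\tau-\bar\nu .
$$
Optimality means that $\bar V\ge0$ and $\bar\nu\cdot\bar V=0$. For a.e.\ small $h=\tau-\sigma>0$, we have $y\ge0$, $\nu_\tau\cdot y=\nu_\tau\cdot V=0$, and
\begin{equation}\label{local}
y'=V+O(h),\qquad V=\bar V+\Gamma\zeta+O(h).
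\end{equation}
Let $e=y-h\bar V$. Then $\zeta\cdot e=-\bar\nu\cdot y-h\,\nu_\tau\cdot\bar V\le0$. Therefore
$$
\tfrac12(e^T\Gamma^{-1}e)'=\zeta\cdot e+O(h|e|)\le O(h|e|).
$$
Since $e=0$ at $h=0$, it follows that $e=O(h^2)$. So $y(\lambda)>0$ for small $h$ whenever $\bar V(\lambda)>0$. That is, $Z_\tau\subset Y:=\{\bar V=0\}$.

Now $\zeta$ is carried by $Y$, so $\zeta\cdot\bar V=0$. By \eqref{local},
$$
(\bar\nu\cdot y)'=-\zeta\cdot V+O(h)=-\zeta^T\Gamma\zeta+O(h).
$$
If $\bar\nu\cdot y>0$, then some point of $\supp\bar\nu$ lies outside $Z_\tau$, and $|\zeta|$ is at least the smallest positive entry of $\bar\nu$. Thus, for small $h$, the Lipschitz function $\bar\nu\cdot y$ has negative derivative at a.e.\ time at which it is positive. It starts at zero, so it stays zero. Hence $\supp\bar\nu\subset Z_\tau\subset Y$, and Lemma \ref{lem:rigid} applies.
\end{proof}

We can now describe the limit for all time.

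\begin{theorem}\label{thm:dense}
Let Assumptions \ref{as:walk} and \ref{as:dense} hold, and let $Q>0$. Then Problem \ref{pb:obstacle} has a unique solution. There are finitely supported measures $\nu^j\ge0$ and times $0=\tau_0<\tau_1=T^*<\tau_2<\cdots$ with the properties below. The sequence of times either tends to $\infty$ or ends with the value $\infty$.
\begin{enumerate}[(i)]
\item On $[\tau_j,\tau_{j+1})$ we have $m_\tau=(\delta_0+\nu^j)/X_\tau(0)$, and $(X,U)$ solves \eqref{MF}.
\item The measure $\nu^j$ solves \eqref{NNLS} at $\sigma=\tau_j$. At that time $X$ is continuous, and $U$ restarts from
$$U_{\tau_j}(\lambda)=G_{\tau_j}(\lambda,\delta_0+\nu^j)/X_{\tau_j}(0).$$
\item The time $\tau_{j+1}$ is the first time after $\tau_j$ at which $X(\lambda)$ vanishes for some $\lambda\in S$ with $(X_{\tau_j}(\lambda),U_{\tau_j}(\lambda))\ne(0,0)$.
\item We have $\nu^0=0$, and $\nu^j\neq0$ for every $j\ge1$.
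\item Along the whole sequence, $X^n\to X$ and $G^n\to G$ locally uniformly. For every $\tau\notin\{\tau_j\}$, $U^n_\tau\to U_\tau$ uniformly and $m^n_\tau\to m_\tau$ weakly.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution exists by Theorem \ref{thm:limit}. Any two solutions agree up to $T^*$. If they agree up to some $\sigma\ge T^*$, they agree on a longer interval, by Proposition \ref{prop:forward} and Lemma \ref{lem:const}. This proves uniqueness.

Put $\tau_0=0$ and $\nu^0=0$. Given $\tau_j$ and $\nu^j$, let $[\tau_j,\tau_{j+1})$ be the maximal interval on which $\nu_\tau=\nu^j$ a.e. If $\tau_{j+1}<\infty$, let $\nu^{j+1}$ solve \eqref{NNLS} at $\tau_{j+1}$. We have $\tau_1\ge T^*$. By Proposition \ref{prop:forward}, every interval is nonempty and $\nu^{j+1}\ne\nu^j$. Lemma \ref{lem:const} gives (i) and (ii).

For a nonzero solution of \eqref{MF}, $X$ changes sign at each of its zeros. So no $\lambda$ as in (iii) has a zero inside $(\tau_j,\tau_{j+1})$. If none had a zero at $\tau_{j+1}<\infty$, then $G_{\tau_{j+1}}(\cdot,\delta_0+\nu^j)$ would vanish on $Z_{\tau_{j+1}}$. Then $\nu^j$ would solve \eqref{NNLS} at $\tau_{j+1}$, which it does not. This proves (iii), and in particular $\tau_1=T^*$.

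Let $g_j=2G_{\tau_j}(\delta_0,\nu^j)+G_{\tau_j}(\nu^j,\nu^j)$. By Lemma \ref{lem:const}, this number is unchanged if $G_{\tau_j}$ is replaced by $G_{\tau_{j+1}}$. Moreover, $\nu^j$ is admissible in \eqref{NNLS} at $\tau_{j+1}$. So, for $\tau_{j+1}<T$, Lemma \ref{lem:nondeg} gives
\begin{equation}\label{descent}
g_j-g_{j+1}\ge c_0|\nu^{j+1}-\nu^j|^2>0 .
\end{equation}
Since $g_0=0$, we have $g_j<0$ for $j\ge1$. This proves (iv).

Suppose that the times accumulate at some $\sigma<\infty$, and take $T>\sigma$. Since $g_j\ge-G_\sigma(0,0)$, \eqref{descent} shows that $|\nu^{j+1}-\nu^j|\to0$. Each $\nu^j$ solves the linear system $G_{\tau_j}(\lambda,\delta_0+\nu^j)=0$, $\lambda\in\supp\nu^j$. There are finitely many possible supports, and the matrices converge to invertible limits. So the bounded sequence $\nu^j$ has finitely many limit points. As its increments tend to zero, it converges to some $\bar\nu$.

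For $\tau<\sigma$ close to $\sigma$, we then have $\supp\bar\nu\subset Z_\tau\subset Z_\sigma$. The function $G_\tau(\cdot,\delta_0+\nu_\tau)$ vanishes on $Z_\tau$ for a.e.\ $\tau$, and tends to $G_\sigma(\cdot,\delta_0+\bar\nu)$. Hence $Z_\tau\subset Y$ for a.e.\ such $\tau$, with $Y$ as in Lemma \ref{lem:rigid}. That lemma shows that $\nu_\tau$ is constant on a left neighbourhood of $\sigma$. This is a contradiction, so the times do not accumulate.

Uniqueness and Theorem \ref{thm:limit} give the convergence of $X^n$ and $G^n$. Take any subsequence as in the proof of that theorem. On $(\tau_j,\tau_{j+1})$, the right side of \eqref{energy} is continuous, while the left side is locally monotone up to a linear function. So \eqref{energy} holds at every point of this interval, as do \eqref{obstacle} and \eqref{contact}. Thus \eqref{null} holds there for every limit point $\bar m$ of $m^n_\tau$. The difference $\bar m-m_\tau$ is carried by $Z_\tau$, so it is zero: $Z_\tau$ is empty if $\tau<T^*$, and Lemma \ref{lem:nondeg} applies otherwise. This proves (v).
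\end{proof}

By (v), the equilibrium gains $k^n_\tau(\lambda)$ converge to $U_\tau(\lambda)/X_\tau(\lambda)$ whenever $X_\tau(\lambda)>0$ and $\tau\notin\{\tau_j\}$. This always applies to the bulk gain, at $\lambda=0$.

\begin{remark}\label{rem:Q0}
If $Q=0$, the limit $(X,U)$ is still unique, and $U_\tau\equiv0$ for a.e.\ $\tau>T^*$. Indeed, \eqref{volterra} gives $U_\tau(\lambda)=\ell(\lambda)U_\tau(0)$. For a.e.\ $\tau$, either $Z_\tau\ne\emptyset$ and $U_\tau\equiv0$ by \eqref{contact}, or $U_\tau(0)=G_\tau(0,0)/X_\tau(0)\ge0$. So any $\lambda\in Z_{T^*}$ has $\ell(\lambda)<0$, and $e^{a(\lambda)\tau}X_\tau(\lambda)$ is nonincreasing. Hence $\lambda\in Z_\tau$ for all $\tau\ge T^*$.
\end{remark}

We turn to influence and costs. For $x_0=0$, write the average equilibrium cost as
$$
\frac1K\sum_iJ_i=\Sigma^2J^{\rm id}_n+\Sigma_0^2J^{\rm cn}_n ,
$$
according to the two noise terms in \eqref{value}. For $\lambda\in S\setminus\{0\}$, let $\omega(\lambda)$ be the squared norm of the projection of the constant function $1$ on the eigenspace of $M$.

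\begin{theorem}\label{thm:cost}
Under the assumptions of Theorem \ref{thm:dense}, the following hold.
\begin{enumerate}[(i)]
\item If $\tau<T^*$, then $\mathcal I^n_\tau=O(1/K)$. If $\tau>T^*$ and $\tau\notin\{\tau_j\}$, then $\liminf_n\mathcal I^n_\tau>0$.
\item If $T<T^*$, then $J_n^{\rm id}$ and $J_n^{\rm cn}$ are bounded. If $T>T^*$, then $J^{\rm id}_n$ is of exact order $K$, and $J^{\rm cn}_n=O(K^2)$.
\item Suppose also that eigenvalues do not split: each $\lambda\in S\setminus\{0\}$ has a neighbourhood containing only one point of $S_n$ for large $n$. Then
\begin{align*}
\frac{J^{\rm id}_n}{K}&\to\int_0^T\sum_{\lambda\ne0}G_\tau(\lambda,\lambda)\frac{m_\tau(\{\lambda\})^2}{d(\lambda)}\,d\tau,\\
\frac{J^{\rm cn}_n}{K^2}&\to\int_0^T\sum_{\lambda\ne0}G_\tau(\lambda,\lambda)\frac{m_\tau(\{\lambda\})^2}{d(\lambda)^2}\,\omega(\lambda)\,d\tau .
\end{align*}
\end{enumerate}
\end{theorem}

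\begin{proof}
Put $\omega_n(\lambda)=\one^T\Pi_\lambda\one/K$. These numbers sum to one. Sum \eqref{P} over $i$, and use \eqref{value} and $1/X^n_\tau(\lambda)=Km^n_\tau(\{\lambda\})/d_n(\lambda)$. This shows that $J^{\rm id}_n/K$ and $J^{\rm cn}_n/K^2$ are exactly the integrals in (iii), formed with $G^n,m^n,d_n,\omega_n$ and summed over all $\lambda\in S_n$. Both are at most $C$ by Proposition \ref{prop:finite}.

On compact subsets of $[0,T^*)$, $X^n$ is bounded away from zero on $S_n$. This gives the claims for times below $T^*$.

Let $\tau\in(\tau_j,\tau_{j+1})$ with $j\ge1$. Choose $\lambda\in\supp\nu^j$ and a small neighbourhood $\mathcal N$ of $\lambda$. For large $n$, the Cauchy--Schwarz inequality gives
$$
\sum_{\lambda'\in S_n\cap\mathcal N}\frac{m^n_\tau(\{\lambda'\})^2}{d_n(\lambda')}\ge\frac{m^n_\tau(\mathcal N)^2}{d(\lambda)}\longrightarrow\frac{m_\tau(\{\lambda\})^2}{d(\lambda)}>0 .
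$$
With \eqref{influence}, this completes (i). Since $G_\tau(\lambda,\lambda)>0$, Fatou's lemma completes (ii).

For (iii), note that $X^n$ is bounded away from zero near $\lambda=0$, uniformly on $[0,T]$. The eigenvalues there contribute $O(1/K)$ to both integrals. Finitely many eigenvalues remain. For these, use Theorem \ref{thm:dense}(v), the convergence of spectral projections, and dominated convergence.
\end{proof}

\begin{example}
In the homogeneous model, $\bM_n=\one\one^T/K$ and $S=\{0,1\}$. Let $Q>0$ and $T^*<\infty$. There is exactly one jump, and $\nu^1=\beta\delta_1$ with $\beta=-G_{T^*}(0,1)/G_{T^*}(1,1)>0$. For $\tau>T^*$ we have $KX^n_\tau(1)\to X_\tau(0)/\beta$. By Remark \ref{rem:influence}, for $t_1<t_2<T-T^*$ the closed-loop transition matrix differs from the scalar $X_{T-t_2}(0)/X_{T-t_1}(0)$ by $o(1)$ in operator norm. Thus the agents cancel the coupling $Dz$ and evolve as isolated agents until time $T-T^*$. After that time, the population average they have accumulated is amplified by a factor of order $K$.
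\end{example}

\section{Recurrence and absence of condensation}

In this section the networks may be sparse.

\begin{assumption}\label{as:stoch}
Each $\bM_n$ has nonnegative entries and unit row sums, and $\rho_n\to\rho$ weakly.
\end{assumption}

Define
$$
\mathcal R=\int\frac{\rho(d\lambda)}{1-\lambda}\in(0,\infty].
$$
We say that the limiting walk is \emph{recurrent} if $\mathcal R=\infty$. Suppose that $\bM_n$ is the simple random walk on transitive graphs converging locally to an infinite, locally finite graph. Then the moments of $\rho$ are the return probabilities of the limit graph. So $\mathcal R$ is the expected number of visits to the starting point, and recurrence has its usual meaning.

\begin{lemma}\label{lem:MW}
Let $\bM$ be walk-regular, with nonnegative entries and unit row sums. Let $\tau\le T$ and $\varepsilon=\min_SX_\tau$. Then its spectral measure satisfies
$$
\int\frac{\rho(d\lambda)}{1+\varepsilon-\lambda}\le C .
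$$
\end{lemma}

\begin{proof}
The matrix $\mathbf X=X_\tau(\bM)$ is positive definite. By Proposition \ref{prop:finite}, $(\mathbf X^{-1})_{ii}=m_\tau(S)\le C$ for all $i$, and $\mathbf X=\sum_{r\ge0}\alpha_r\bM^r$ with $|\alpha_r|\le C2^{-r}$.

Let $\psi$ be an eigenvector of $\mathbf X$ for $\varepsilon$, normalized so that $\psi_i=\max_j|\psi_j|=1$ for some $i$. Take any $\chi\in\mathbb R^K$ with $\chi_i=1$, and put $\phi_j=\chi_j\psi_j$. By the Cauchy--Schwarz inequality,
$$
1=\phi_i^2\le(\mathbf X^{-1})_{ii}\,\phi^T\mathbf X\phi\le C\phi^T\mathbf X\phi .
$$
The eigenvalue equation, and the fact that $\bM^r$ is symmetric and stochastic, give
\begin{align*}
\phi^T\mathbf X\phi&=\varepsilon|\phi|^2-\frac12\sum_{j,l}\mathbf X_{jl}\psi_j\psi_l(\chi_j-\chi_l)^2\\
&\le\varepsilon|\chi|^2+\sum_r|\alpha_r|\,\chi^T(I-\bM^r)\chi .
\end{align*}
On $[-1,1]$ we have $1-\lambda^r\le r(1-\lambda)$. Hence $1\le C\chi^T\mathbf R^{-1}\chi$, where $\mathbf R=((1+\varepsilon)I-\bM)^{-1}$. Choosing $\chi=\mathbf Re_i/\mathbf R_{ii}$ gives $\mathbf R_{ii}\le C$. By walk-regularity, this is the claim.
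\end{proof}

Let $\operatorname{dist}$ be the distance in the graph whose edges are the nonzero entries of $\bM_n$.

\begin{theorem}\label{thm:rec}
Let Assumptions \ref{as:walk} and \ref{as:stoch} hold. Fix $x_0=0$, $\Sigma\in\mathbb R$ and $\Sigma_0\ne0$. The following are equivalent:
\begin{enumerate}[(i)]
\item the limiting walk is recurrent;
\item for all $A,D,H\in\mathbb R$, $Q,Q_T\ge0$ and $T>0$, the equilibrium costs $J_i$ are bounded uniformly in $n$ and $i$.
\end{enumerate}
If (i) holds, then $(X^n,G^n)$ converges along the whole sequence to the solution of \eqref{eqX}--\eqref{eqG} with $m_\tau=\rho/X_\tau$. Moreover, there are $C_1,\gamma>0$, independent of $n,i,j$ and $\tau\le T$, such that
\begin{equation}\label{decay}
\big|[k^n_\tau(\bM_n)]_{ij}\big|\le C_1e^{-\gamma\operatorname{dist}(i,j)} .
\end{equation}
If (i) fails, then $\min_iJ_i\to\infty$ whenever $A=D=Q=0$, $Q_T>0$, $H>1$, $(H-1)\mathcal R<H$ and
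$$
T\ge T_0:=\frac{H}{Q_T(H-1)^2\,[H-(H-1)\mathcal R]} .
$$
\end{theorem}

\begin{proof}
Since $\bM_n\one=\one$, formulas \eqref{value} and \eqref{P} give, for every $i$,
\begin{equation}\label{coststoch}
J_i=\int_0^T\Big[\Sigma^2\int\frac{G^n_\tau(\lambda,\lambda)}{X^n_\tau(\lambda)^2}\,\rho_n(d\lambda)+\Sigma_0^2\frac{G^n_\tau(1,1)}{X^n_\tau(1)^2}\Big]d\tau .
\end{equation}

Assume (i). Let $\varepsilon_n>0$ be the minimum of $X^n$ on $[0,T]\times S_n$. Suppose that $\varepsilon_n\to0$ along a subsequence. Lemma \ref{lem:MW} then gives $\int(1+\delta-\lambda)^{-1}d\rho\le C$ for every $\delta>0$, so $\mathcal R\le C$. This contradicts (i). Hence $\varepsilon=\inf_n\varepsilon_n>0$, and \eqref{coststoch} gives (ii).

Every limit point in Theorem \ref{thm:limit} now has $X\ge\varepsilon$ on $S$, so $m=\rho/X$. The resulting ODE for $(X,G)$ is locally Lipschitz in $C([-1,1])\times C([-1,1]^2)$ and depends only on $\rho$. So the whole sequence converges.

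For \eqref{decay} we use the conjugation method of Combes and Thomas \cite{CT}. We may work on the connected component of $i$. Let $\Lambda$ be the diagonal matrix with entries $e^{\gamma\operatorname{dist}(i,j)}$, and let $\widetilde{\bM}=\Lambda\bM_n\Lambda^{-1}$. The Schur test gives $\|\widetilde{\bM}-\bM_n\|\le e^\gamma-1$. The Taylor coefficients of $X^n_\tau$ and $U^n_\tau$ are bounded by $C2^{-r}$. So for small $\gamma$, independent of $n,i,\tau$,
$$
\|X^n_\tau(\widetilde{\bM})-X^n_\tau(\bM_n)\|\le\varepsilon/2,\qquad\|U^n_\tau(\widetilde{\bM})\|\le C .
$$
Thus $\Lambda k^n_\tau(\bM_n)\Lambda^{-1}=U^n_\tau(\widetilde{\bM})X^n_\tau(\widetilde{\bM})^{-1}$ has norm at most $2C/\varepsilon$. Its $(j,i)$ entry gives \eqref{decay}.

Now let $\mathcal R<\infty$, and take coefficients as in the last claim. They exist, since any $H>1$ close to $1$ will do. From any subsequence, extract a further one to which Theorem \ref{thm:limit} applies. By \eqref{volterra}, the limit has the form
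$$
U=\theta'\ell,\qquad X=1+\theta\ell,\qquad G_\tau(\lambda,\lambda')=g_\tau\ell(\lambda)\ell(\lambda'),
$$
with scalar functions satisfying $\theta_0=0$ and $g_\tau\ge Q_T$. Put $\theta_*=1/(H-1)$. While $-1/(H+1)<\theta<\theta_*$, we have $X>0$ on $[-1,1]$, and so
$$
\theta'=g\,r(\theta),\qquad r(\theta)=\int\frac{\ell}{1+\theta\ell}\,d\rho .
$$
The function $r$ is nonincreasing, and $1+\theta_*\ell(\lambda)=H(1-\lambda)/(H-1)$. By monotone convergence,
$$
r(\theta_*-)=(H-1)\Big(1-\frac{H-1}{H}\mathcal R\Big)>0 .
$$
Hence $\theta$ reaches $\theta_*$ at a time $\sigma\le\theta_*/(Q_Tr(\theta_*-))=T_0$. At that time $X_\sigma(1)=0$. Since $X$ is Lipschitz in time, $\int_0^TX_\tau(1)^{-2}d\tau=\infty$. Finally, $G^n_\tau(1,1)\ge Q_T(H-1)^2$. Fatou's lemma in \eqref{coststoch} gives $J_i\to\infty$, so (ii) fails.
\end{proof}

\begin{example}
Let $\bM_n$ be the simple random walk on the torus $(\mathbb Z/n\mathbb Z)^q$. By P\'olya's theorem, property (ii) holds if and only if $q\le2$. For $q\ge3$, let $p_q=1-1/\mathcal R$ be the return probability on $\mathbb Z^q$. The terminal cost game in Theorem \ref{thm:rec} then has diverging costs on long horizons whenever $1<H<1/p_q$. The flocking game of \cite{LS} has $H=1$, so it lies at the edge of this range.
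\end{example}

\section{An application example in network security}

As in \cite[Section 5]{XGHG}, let $x^i$ be the security level of a user, $u^i$ her investment, and $W^0$ a disturbance shared by all users. Place groups of equal size at $N\ge3$ points of a circle, with weights $m_{ql}=\frac12+\frac12\cos(2\pi(q-l)/N)$, and let $N\to\infty$. Assumptions \ref{as:walk} and \ref{as:dense} hold. The nonzero eigenvalues do not depend on $N$. They are $\frac12$, which is simple and has $\omega=1$, and $\frac14$, which is double and has $\omega=0$.

Take $A=D=Q_T=0$, $Q=2$ and $H=6$. Then
$$
X^\circ_\tau(0)=\cosh\sqrt2\tau,\qquad X^\circ_\tau(\tfrac14)=\cos\tau,\qquad X^\circ_\tau(\tfrac12)=\cos2\tau .
$$
So $\tau_1=T^*=\pi/4$. At that time $G(\frac12,\frac12)=3\pi/2$ and $G(\frac12,\frac14)=\sqrt2$, and the left limit of $U(\frac12)$ is $-2$. Solving \eqref{NNLS} gives $m_{\tau_1}(\{\frac12\})=4/(3\pi)$. The bulk gain $k(0)$ falls by $8/(3\pi)$, from about $1.137$ to about $0.289$.

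After this jump,
$$
X_{\tau_1+s}(\tfrac14)=\frac{\cos s-b\sin s}{\sqrt2},\qquad b=1-\frac8{3\pi}.
$$
Hence $\tau_2=3\pi/4-\arctan b\approx2.206$. This is well after the time $\pi/2$ at which the GMFG Riccati equation for the eigenvalue $\frac14$ escapes. At $\tau_2$, the values $G(\frac12,\cdot)$ are unchanged, and elementary integration gives
$$
G(\tfrac14,\tfrac14)\approx1.028,\qquad\frac{G(0,\frac12)}{X(0)}\approx-0.440,\qquad\frac{G(0,\frac14)}{X(0)}\approx-0.847 .
$$
The optimality conditions for \eqref{NNLS} are met by
$$
m_{\tau_2}(\{\tfrac12\})=0,\qquad m_{\tau_2}(\{\tfrac14\})\approx0.82,\qquad U_{\tau_2}(\tfrac12)\approx0.73>0 .
$$
So the condensate leaves the constant eigenvector and moves to the double eigenvalue. A common shock with remaining time in $(\tau_1,\tau_2)$ is amplified by a factor of order $K$. A common shock with remaining time slightly above $\tau_2$ has a bounded effect, although each user still has an influence of order one on the population.

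\section{Conclusions and future work}

For scalar LQ games on walk-regular networks, the large population limits of the linear feedback equilibrium solve an obstacle problem on the spectrum. On dense networks with $Q>0$, the GMFG equations describe its first phase, and the later phases follow from an explicit jump rule. For stochastic interaction matrices, recurrence is exactly the condition that keeps the costs under common noise bounded for all coefficients and horizons.

Three questions are not settled here. For sparse transient networks, we have not proved uniqueness for Problem \ref{pb:obstacle} after the first contact, so convergence there is only along subsequences. Without walk-regularity, or with vector states, the scalar reduction is lost, and a description on every horizon would need matrix-valued unknowns. Finally, we make no claim about nonlinear feedback equilibria.

\end{document}
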